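# On the undecidability of sufficiency and scalarization for multiobjective control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether one can recognize, from the data, the control problems for which the maximum principle is sufficient for Pareto optimality, and those for which weighted sums produce every Pareto optimal process. The answer is negative already for multi-input bilinear systems with linear objectives, fixed time interval, fixed initial state and free terminal state. When the control set is a box and the data are rational, sufficiency is $\Pi^0_2$-complete, and exactness of scalarization is undecidable for two or more objectives. We also determine the sets of parameters at which these properties can hold along a segment of such problems. For a box they are precisely the $G_\delta$ sets for sufficiency and, with at least two objectives, the closed sets for scalarization. If one input is two-valued, they are precisely the coanalytic sets and, with at least three objectives, the $\Pi^1_2$ sets. In our constructions sufficiency fails through a nonglobal strong local minimizer, so that higher order necessary conditions do not remove the obstruction.

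## 1 Opening words

The aim of this work is to find out whether one can tell, from the data of a multiobjective optimal control problem, that the maximum principle is sufficient for optimality, or that the weighting method finds all optimal solutions.

The Pontryagin Maximum Principle [21] selects a set of candidates, the extremal processes. They are optimal under convexity assumptions such as those of Mangasarian [17] and Arrow (see Seierstad and Sydsæter [25]), but these assumptions are not necessary. In mathematical programming, Hanson [12] replaced convexity by invexity, and Martin [19] found a variant which holds exactly when all Kuhn–Tucker points are global minimizers. This program was carried to smooth multiobjective control by de Oliveira, Silva and Rojas-Medar [6], and to nonsmooth problems by de Oliveira and Silva [7, 8]. In [8] it is proved that all extremals are Pareto optimal if, and only if, the problem is MP-pseudoinvex. A second property, MP-invexity, is shown there to guarantee that optimal processes solve weighted scalar problems.

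The question behind these papers, stated in the conclusion of [8], concerns the weakest conditions on the data which make the maximum principle sufficient. MP-pseudoinvexity is an exact answer, but it refers to all pairs of feasible processes (see Zălinescu [27] for a critical discussion of invexity). One would like an exact condition that can be checked on the data, for instance through Lie brackets or algebraic certificates. For polynomial programs in finitely many variables there is one: Tarski's quantifier elimination decides whether all Kuhn–Tucker points are global minimizers, although related convexity tests are NP-hard [2].

We show that the situation in optimal control is different. We consider bilinear dynamics, linear objectives, a fixed time interval, a fixed initial state and a free terminal state, and we let the drift depend affinely on $\theta\in[0,1]$. The table lists exactly which subsets of $[0,1]$ occur as the set of $\theta$ at which each property holds. Here $k$ is the number of objectives.

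| Property | $U=[-1,1]^m$ | $U=\{-1,1\}\times[-1,1]^{m-1}$ |
|---|---|---|
| Every extremal is Pareto optimal | $G_\delta$ sets ($k\ge1$) | coanalytic sets ($k\ge1$) |
| Every Pareto optimal process solves a weighted problem | closed sets ($k\ge2$) | $\Pi^1_2$ sets ($k\ge3$) |

In each entry a single control system, with many states and inputs, realizes all the sets, and only the objectives change. Three consequences follow.

1. For a box, where the velocity sets are convex and optimal controls exist, no algorithm decides either property from rational data (with $k\ge2$ for scalarization). Neither sufficiency nor its failure admits a sound and complete system of mechanically checkable certificates.
2. With one two-valued input, no Borel condition on the data characterizes sufficiency. The quantification over all processes in [8] is therefore unavoidable. The negative statements on sufficiency remain true if the maximum principle is supplemented by any necessary conditions for strong local optimality.
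3. With one two-valued input, the set of parameters at which scalarization is exact is always Lebesgue measurable for two objectives. For three objectives, the same assertion is independent of the usual axioms of set theory.

Let us indicate the closest earlier work. Hilbert's tenth problem was brought into analysis by Richardson [22], Adler [1], and Denef and Lipshitz [9], and we borrow from them the use of oscillating functions to single out the integers. Gluing small solutions of an algebraic differential equation at singular points is the device behind Rubel's universal equation [24]. The passage from iterated integrals to bilinear systems is classical; see Chen [5] and Krener [15].

Undecidability is known for the boundedness of the maximal interval of polynomial differential equations [11], for discrete-time reachability with nonconvex control sets [10], and for digitized quantum control [4]. Those results involve unbounded time or an unbounded number of steps, and they do not concern extremals. Łojasiewicz and Sussmann [16] gave reachable sets and value functions which are not subanalytic, and Becker, Kahane and Louveau [3] found natural sets of the second projective level in harmonic analysis. We know of no earlier undecidability or classification theorem for the two properties studied here.

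Section 2 collects the background. Section 3 treats the maximum principle, for convex control sets in Sect. 3.1 and for a two-valued input in Sect. 3.2. Section 4 deals with scalarization.

## 2 Preliminaries

### 2.1 Notation

For vectors, $\le$ and $<$ are understood componentwise, and $a\lneqq b$ means $a\le b$ and $a\ne b$. We put $\mathbb N=\{0,1,2,\dots\}$ and $\Omega=\{\omega\in\mathbb R^k:\omega\ge0,\ \sum_j\omega_j=1\}$. The maximum norm of a vector $w$ is $|w|$, and its Euclidean norm is $\|w\|$.

Let $\mathcal V$ be the set of measurable $u:[0,1]\to[-1,1]^m$, identified when equal a.e. The *primitive* and the *level* of the input $u_i$ are
$$y_i(t)=\int_0^tu_i,\qquad \langle u_i\rangle=\tfrac12\,(1+y_i(1))\in[0,1].$$
The primitives are exactly the 1-Lipschitz functions vanishing at $0$. We give $\mathcal V$ the uniform distance between primitives, which makes it a compact metric space.

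### 2.2 Basic definitions

A $G_\delta$ set is a countable intersection of open sets. A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space, and *coanalytic* if its complement is analytic. It is $\Pi^1_2$ if its complement is the projection of a coanalytic set. We use the following facts; see Kechris [14, Sects. 14, 21 and 37].

**(F1)** For each analytic $E\subset[0,1]^d$ there are open sets $O_j\subset\mathbb R^{d+1}$, $j\ge1$, such that $z\in E$ if, and only if, $(z,\xi)\in\bigcap_jO_j$ for some $\xi\in[0,1]$.

**(F2)** Each $\Pi^1_2$ set $S\subset[0,1]$ equals $\{\theta:(\theta,\eta)\in E\ \ \forall\eta\in(0,1)\}$ for some analytic $E\subset[0,1]^2$.

**(F3)** The interval $[0,1]$ contains coanalytic sets which are not Borel, and $\Pi^1_2$ sets which are not coanalytic. Analytic sets are universally measurable.

A set $T\subset\mathbb N$ is $\Pi^0_2$ if $T=\{e:\forall a\,\exists b\ \mathcal D(e,a,b)\}$ for a decidable relation $\mathcal D$. A decision problem is $\Pi^0_2$-*hard* if all such sets reduce to it by computable maps, and $\Pi^0_2$-*complete* if it is also $\Pi^0_2$. Complete sets exist, and neither a hard problem nor its complement is recursively enumerable (Rogers [23]). An open subset of $\mathbb R^d$ is *effectively open* if it is the union of a recursively enumerable list of rational balls.

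We need the Davis–Putnam–Robinson–Matiyasevich theorem [20].

**(F4)** For each recursively enumerable $\mathcal R\subset\mathbb N^l$ there is a polynomial $D$ with integer coefficients such that $a\in\mathcal R$ if, and only if, $D(a,b')=0$ for some tuple $b'$ of natural numbers.

### 2.3 The multiobjective optimal control problem

For $\theta\in[0,1]$ we consider the problem (MCP$_\theta$):
$$
\begin{aligned}
&\text{minimize } && Cx(1)\\
&\text{subject to } && \dot x(t)=\Big(A+\theta A'+\sum_{i=1}^mu_i(t)B_i\Big)x(t)\quad\text{a.e. }t\in[0,1],\\
&&& x(0)=x_0,\qquad u(t)\in U\quad\text{a.e. }t\in[0,1].
\end{aligned}
$$
Here $A,A',B_i$ are $n\times n$ matrices and $C$ is a $k\times n$ matrix. A choice of these data, of $x_0$ and of $U$ is called a *family*.

Let $\mathcal U\subset\mathcal V$ be the set of control functions. We identify a feasible process with its control, and write $\Phi(u,\theta)=Cx(1)$ for all $u\in\mathcal V$. A control $u\in\mathcal U$ is *Pareto optimal* if no $u'\in\mathcal U$ satisfies $\Phi(u',\theta)\lneqq\Phi(u,\theta)$.

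### 2.4 Hypotheses

We always assume one of the following:

**(U1)** $U=[-1,1]^m$;

**(U2)** $U=\{-1,1\}\times[-1,1]^{m-1}$.

Under (U1), $\mathcal U=\mathcal V$. Under (U2), $\mathcal U$ is dense in $\mathcal V$, because 1-Lipschitz functions are uniform limits of functions with slopes $\pm1$. It is Borel, because it is the set where the lower semicontinuous function $\int_0^1u_1^2$ equals $1$.

### 2.5 The maximum principle

Our problems satisfy the hypotheses of [8], and they are normal since the terminal state is free. Given $u\in\mathcal V$ and $\omega\in\Omega$, let $p$ solve
$$-\dot p=\Big(A+\theta A'+\sum_iu_iB_i\Big)^{\!\top}p,\qquad p(1)=-C^\top\omega,$$
and put $\sigma_i=p\cdot B_ix$. A control $u\in\mathcal U$ is an *extremal* if it satisfies the maximum condition for some $\omega\in\Omega$. Under either hypothesis this condition reads
$$\Gamma(u,\theta,\omega):=\sum_{i=1}^m\int_0^1\big(|\sigma_i|-u_i\sigma_i\big)\,dt=0.$$
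The derivative of $\omega\cdot\Phi(\cdot,\theta)$ at $u$ in the direction $h$ is $-\sum_i\int_0^1\sigma_ih_i\,dt$. Hence the maximum condition is equivalent to
$$D_u(\omega\cdot\Phi)(u,\theta)(u'-u)\ge0\quad\forall\,u'\in\mathcal V.\tag{1}$$

The maps $\Phi$ and $\Gamma$ are Lipschitz on $\mathcal V\times[0,1]\times\Omega$, with constants computable from bounds on the data. Indeed, $x$, $p$ and $\sigma_i$ are uniformly bounded and uniformly Lipschitz in $t$. Integration by parts bounds the integral of $u_i-u_i'$ against any such function by a constant times the distance from $u$ to $u'$, and Gronwall's inequality gives the claim.

### 2.6 More definitions

By [8, Corollary 4], a problem is *MP-pseudoinvex*, in the sense of Definition 2 of that paper, if, and only if, every extremal is Pareto optimal. We use only this form of the property. The *sufficiency set* of a family is the set of $\theta$ for which (MCP$_\theta$) is MP-pseudoinvex.

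A feasible process $(\bar x,\bar u)$ is a *strong local minimizer* if $Cx(1)\ge C\bar x(1)$ for all feasible processes with $x$ uniformly close to $\bar x$. It is then an extremal (Vinter [26, Chap. 6]). It is a *trap* if, in addition, $Cx(1)<C\bar x(1)$ for some feasible process. A problem with a trap is not MP-pseudoinvex.

We now describe the objectives to be used. Put $u_0\equiv1$ and $u_*\equiv\theta$. For words $I$ in the letters $0,*,1,\dots,m$, define
$$x_\emptyset(t)=1,\qquad x_{Ii}(t)=\int_0^tx_Iu_i .$$
Let $\mathcal A$ be the linear span of these iterated integrals. It contains $t$ and the primitives $y_i$, and it is stable under $F\mapsto\int_0^tFu_i$. By the product rule and induction on the length of words, $x_Ix_{I'}$ is an integer combination of words of length $|I|+|I'|$. Thus $\mathcal A$ is an algebra.

A *polynomial functional* is a map $(u,\theta)\mapsto F(1)$ with $F\in\mathcal A$. It has *degree* at most $L$ if only words of length at most $L$ are needed, and it is *rational* if the coefficients can be taken rational. Polynomial functionals form an algebra which contains $\theta=x_*(1)$ and all the levels $\langle u_i\rangle$. We also allow them to depend polynomially on a parameter $z\in\mathbb R^d$. Substituting polynomial functionals for the components of $z$ gives again a polynomial functional.

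The vector $x=(x_I)_{|I|\le L}$ satisfies $\dot x_{Ii}=u_ix_I$ and $\dot x_\emptyset=0$. This is a system of the form in Sect. 2.3, in which all entries of $A,A',B_i,x_0$ are $0$ or $1$. We call it a *standard system*; it depends only on $m$ and $L$. *Any $k$ polynomial functionals of degree at most $L$ are the objectives $Cx(1)$ of a family on this system.* The levels are affine functions of $x(1)$.

When we say that $s$ is a *new level*, we add an input with values in $[-1,1]$ which enters the objectives only through its level $s$. By (1), at an extremal,
$$\partial(\omega\cdot\Phi)/\partial s<0\ \Longrightarrow\ s=1.\tag{2}$$

## 3 MP-pseudoinvexity and its complexity

We begin with three technical lemmas. The first describes an arbitrary open set by one polynomial.

**Lemma 1** *For every $d$ there are $N$ and $q$ such that to each open $O\subset\mathbb R^d$ there corresponds a real polynomial $Q$ on $\mathbb R^d\times\mathbb R^N$, of degree at most $q$, with*
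$$\sup_{w\in\mathbb N^N}Q(z,w)=+\infty\ \text{ if }z\in O,\qquad \sup_{w\in\mathbb N^N}Q(z,w)\le-1\ \text{ if }z\notin O.\tag{3}$$
*If $O$ is effectively open, $Q$ can be taken with integer coefficients, $N$ and $q$ being then allowed to depend on $O$.*

*Proof* Let $O$ be effectively open. Let $\mathcal R$ consist of the $(a,a',b)\in\mathbb N^d\times\mathbb N^d\times\mathbb N$, $b\ge1$, such that the open ball with center $(a-a')/b$ and radius $d/b$ lies in one of the listed balls. This set is recursively enumerable, and the corresponding balls cover $O$. With $D=D(a,a',b,b')$ given by (F4) and $w=(w_0,a,a',b,b')$, put
$$Q(z,w)=w_0\big[d^2(1-D^2)-\|bz-a+a'\|^2\big]-1.$$
The bracket is positive precisely when $D=0$ and $z$ lies in the corresponding ball. This gives (3).

For the general case, enumerate effectively the rational balls $\mathbb B_1,\mathbb B_2,\dots$ of $\mathbb R^d$. Let $V_j$ be the set of real $\alpha$ for which the fractional part of $4^{j-1}\alpha$ lies in $(1/4,1)$. Then $O^*=\bigcup_jV_j\times\mathbb B_j$ is effectively open in $\mathbb R^{1+d}$.

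Given $O$, let $\alpha=\sum_j\epsilon_j4^{-j}$, where $\epsilon_j=2$ if $\mathbb B_j\subset O$ and $\epsilon_j=0$ otherwise. Then $\alpha\in V_j$ if, and only if, $\epsilon_j=2$. So $O$ is the section of $O^*$ at $\alpha$, and it suffices to insert this $\alpha$ into the polynomial of $O^*$. □

The second lemma makes a control store arbitrarily large integers during arbitrarily short intervals.

**Lemma 2** *Let $P_1,\dots,P_M$ be real polynomials in $(t,z,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^N$, of degree at most $q$, where $q\ge2$. There exist a polynomial functional $R(u,z)\ge0$ and a rational $c>0$ such that, with $\rho(t)=\int_0^tu_1$, the following hold for every $z\in[0,1]^d$.*

*(i) If $u\in\mathcal V$, $R(u,z)=0$ and $\rho(t)\ne0$, then some $w\in\mathbb N^N$ satisfies $P_l(t,z,w)\ge0$ for all $l$.*

*(ii) Let $u_1$ be given. Assume that for each connected component $\Lambda$ of $\{\rho\ne0\}$ there is $w\in\mathbb N^N$ with*
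$$P_l(t,z,w)\ge1,\qquad|\rho(t)|\le c\,(1+|w|)^{-q}\qquad\forall\,t\in\Lambda,\ \forall\,l.$$
*Then $u_1$ can be completed to $u\in\mathcal V$ with $R(u,z)=0$.*

*(iii) If all the other inputs vanish, then $R(u,z)\to0$ as $\max|\rho|\to0$.*

*The number of inputs and the degree of $R$ are bounded in terms of $M,N,q$. If the $P_l$ have rational coefficients, $R$ is rational.*

*Proof* Append the polynomials $2w_i+1$, $1\le i\le N$, to the list $P_l$. Put $r=\rho^2$ and $f_0=r$. Let $f_i,h_i$ $(1\le i\le N)$, $a_i,b_i$ $(0\le i\le N)$ and $e_l$ be the primitives of separate inputs. Consider the equations
$$
\begin{aligned}
r\dot f_i&=f_i\dot r, && 1\le i\le N, &&(4)\\
a_i^2+b_i^2&=r^2, && 0\le i\le N, &&(5)\\
a_i\dot b_i-b_i\dot a_i&=f_i\dot r, && 0\le i\le N, &&(6)\\
rb_i&=h_ib_0, && 1\le i\le N, &&(7)\\
r^qe_l^2&=r^{q+2}P_l(t,z,f_1/r,\dots,f_N/r), && \text{all } l. &&(8)
\end{aligned}
$$
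The right side of (8) is a polynomial in $t,z,r,f_i$.

For each of (5), (7), (8), take the difference of the two sides. For each of (4), (6), take the integral of that difference from $0$ to $t$. These functions belong to $\mathcal A$, with coefficients polynomial in $z$. Let $R$ be the sum of their squared $L^2(0,1)$ norms. Then $R=0$ if, and only if, (5), (7), (8) hold everywhere and (4), (6) hold a.e. The last assertions of the lemma are clear.

(i) Let $\Lambda$ be the component of $\{\rho\ne0\}$ containing the given time. By (4), the locally Lipschitz function $f_i/r$ is a constant $w_i$ on $\Lambda$. Put $w_0=1$. By (5),
$$(a_i,b_i)=r(\cos\phi_i,\sin\phi_i)$$
on $\Lambda$, with $\phi_i$ locally Lipschitz. By (6), $r^2\dot\phi_i=w_ir\dot r$, so $\phi_i-w_i\log r$ is constant.

Since $\rho(0)=0$, the function $r$ tends to $0$ at the left end of $\Lambda$. Hence $\phi_0$ takes all sufficiently negative values. Choose $t',t''\in\Lambda$ with $\phi_0(t')\in\pi\mathbb Z$ and $\phi_0(t'')=\phi_0(t')+\pi$. At both times $b_0=0$, and so $b_i=0$ by (7). Therefore
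$$w_i\pi=\phi_i(t'')-\phi_i(t')\in\pi\mathbb Z.$$
Thus $w\in\mathbb Z^N$. By (8), $P_l(t,z,w)\ge0$ on $\Lambda$ for all $l$, and the appended polynomials give $w\in\mathbb N^N$.

(ii) Let all the unknown functions vanish where $\rho=0$. On a component $\Lambda$, with its vector $w$ and $w_0=1$, define
$$f_i=w_ir,\qquad a_i=r\cos(w_i\log r),\qquad b_i=r\sin(w_i\log r),$$
$$h_i=r\sum_{j=0}^{w_i-1}\cos\big((w_i-1-2j)\log r\big),\qquad e_l=r\sqrt{P_l(t,z,w)}.$$
The sum in $h_i$, multiplied by $\sin(\log r)$, equals $\sin(w_i\log r)$. So (4)–(8) hold on $\Lambda$.

We have $r\le|\rho|$, $|\dot r|\le2|\rho|$ and $P_l\ge1$. Consequently the derivative of each of these functions is bounded on $\Lambda$ by $\kappa(1+|w|)^q|\rho|$, where $\kappa$ depends only on the $P_l$. Choose $c\le1/\kappa$.

Each function is then 1-Lipschitz on every component and tends to $0$ at the ends where $\rho$ vanishes. It is therefore 1-Lipschitz on $[0,1]$ and zero at $0$, that is, the primitive of an admissible input. Where $\rho=0$, both sides of each equation vanish a.e. Hence $R=0$.

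(iii) In this case every function whose norm enters $R$ is $O(r^2)$, uniformly in $t$. □

The third lemma turns the vanishing of a nonnegative functional into a trap.

**Lemma 3** *For $J\ge0$ and $s,\tau\in[0,1]$ put*
$$\chi(J,s,\tau)=(1-s)J+\tau\big(\tfrac12-s\big)+\tfrac12 .$$
*(i) $\chi\ge0$, and $\chi(J,1,1)=0$.*

*(ii) If $J>0$ and $\chi>0$, then either $s<1$ and $\partial_s\chi<0$, or $\tau<1$ and $\partial_\tau\chi<0$.*

*(iii) $\chi(J,s,\tau)\ge\frac12=\chi(0,0,0)$ whenever $s\le\frac12$.*

*Proof* Items (i) and (iii) are immediate. For (ii), note that $\partial_s\chi=-J-\tau<0$, and that $\chi=(1-\tau)/2$ when $s=1$. □

### 3.1 The convex case

Under (U1) the set of controls is compact, so nothing prevents $\rho$ in Lemma 2 from vanishing. We therefore use two copies of that lemma and require that one of them be active at each positive time.

**Proposition 1** *For each compact $K\subset[0,1]^d$ there is a polynomial functional $J(u,z)\ge0$ such that, for $z\in[0,1]^d$,*
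$$z\in K\iff J(u,z)=0\ \text{ for some }u\in\mathcal V.$$
*The number of inputs and the degree of $J$ can be chosen depending only on $d$. If $\mathbb R^d\setminus K$ is effectively open, there is a rational $J$, whose number of inputs and degree may depend on $K$.*

*Proof* Let $Q$ be given by Lemma 1 for $O=\mathbb R^d\setminus K$. Iterating Cantor's pairing polynomial and adding $1$, we obtain a polynomial $\nu$ with rational coefficients which maps $\mathbb N^N$ bijectively onto $\{1,2,\dots\}$ and satisfies $\nu(w)\ge1+|w|$ there. Apply Lemma 2 to
$$P_1=-Q(z,w),\qquad P_2,P_3=13\,\nu(w)\Big(\tfrac34t\pm\big(\nu(w)t-1\big)\Big).$$
For $t>0$ we have $P_2,P_3=13\nu t\,\big(\frac34\pm(\nu-1/t)\big)$.

Let $u=(u',u'')$ consist of two blocks of inputs for $R$, and let $\rho_1,\rho_2$ be the primitives of their first inputs. With $\gamma=\min\{3^{-q}c,\,1/(q+13)\}$, define
$$J(u,z)=R(u',z)+R(u'',z)+\int_0^1\big(\rho_1^2+\rho_2^2-\gamma^2t^{2q}\big)^2dt .$$

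Suppose that $J(u,z)=0$, and let $j\ge1$ be an integer. At $t=1/j$ one of $\rho_1,\rho_2$ is nonzero. Lemma 2(i) gives $w\in\mathbb N^N$ with $|\nu(w)-j|\le3/4$ and $Q(z,w)\le0$. Thus $w=\nu^{-1}(j)$. Since $j$ is arbitrary, $Q(z,\cdot)\le0$ on all of $\mathbb N^N$, and $z\in K$ by (3).

Conversely, let $z\in K$, so that $P_1\ge1$ for every $w\in\mathbb N^N$. Take
$$\rho_1(t)=\gamma t^q\cos(4\pi/t),\qquad\rho_2(t)=\gamma t^q\sin(4\pi/t).$$
These functions are 1-Lipschitz, and they annihilate the integral in $J$.

On a component $\Lambda$ of $\{\rho_i\ne0\}$, the number $1/t$ ranges over a subinterval of $[1,\infty)$ of length at most $1/4$. So there is an integer $j\ge1$ with $|1/t-j|\le5/8$ on $\Lambda$, and then $8/13\le jt\le3$. For $w=\nu^{-1}(j)$ we obtain, on $\Lambda$,
$$P_2,P_3\ge13\cdot\tfrac8{13}\cdot\tfrac18=1,\qquad|\rho_i|\le\gamma\,3^qj^{-q}\le c\,(1+|w|)^{-q}.$$
Lemma 2(ii), applied to each block, gives $u$ with $J(u,z)=0$. □

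To go beyond compact sets we need a functional with infinitely many local minimum values.

**Proposition 2** *There is a rational polynomial functional $\psi$ of three inputs, with $0\le\psi\le1$ on $\mathcal V$, which has the following property. For each $\epsilon>0$ there exist $\bar u\in\mathcal V$ and an open interval $\Lambda\ni\langle\bar u_3\rangle$ such that $0<\psi(\bar u)<\epsilon$ and $\psi(u)\ge\psi(\bar u)$ whenever $\langle u_3\rangle\in\Lambda$.*

*Proof* Put $\lambda=\langle u_3\rangle$ and, using complex notation,
$$W(t)=\int_0^t(\lambda+y_1+\mathrm iy_2),\qquad X=\lambda\dot W-\mathrm iW-\lambda^2,\qquad \psi_0=\int_0^1|X|^2+|W(1)|^2+\lambda^7 .$$
Then $\psi_0$ is a rational polynomial functional. For $\lambda>0$, variation of constants gives
$$W(1)=-\mathrm i\lambda^2\big(e^{\mathrm i/\lambda}-1\big)+\frac1\lambda\int_0^1e^{\mathrm i(1-t)/\lambda}X(t)\,dt .$$
If $1/\lambda$ is an odd multiple of $\pi$, it follows that $|W(1)|\ge\lambda^2$ or $\|X\|_{L^2}\ge\lambda^3$. Hence $\psi_0\ge\lambda^6$. If instead $1/\lambda=2\pi l$ with $l$ a positive integer, the inputs $u_1+\mathrm iu_2=\mathrm ie^{\mathrm it/\lambda}$ give $X=0$ and $W(1)=0$. Hence $\psi_0=(2\pi l)^{-7}$.

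Let $\Lambda$ be the open interval with ends $1/((2l\pm1)\pi)$, and minimize $\psi_0$ over the compact set where $\lambda\in\overline\Lambda$. For large $l$ we have $(2\pi l)^{-7}<((2l+1)\pi)^{-6}$. The minimum is therefore attained with $\lambda\in\Lambda$, and its value lies in $(0,(2\pi l)^{-7}]$. Take for $\psi$ a small positive rational multiple of $\psi_0$. □

**Theorem 1** *Assume (U1), and let $k\ge1$.*

*(a) The sufficiency set of every family is a $G_\delta$ set.*

*(b) There is a standard system such that, for each $G_\delta$ set $S\subset[0,1]$, a matrix $C$ can be found for which (MCP$_\theta$) is MP-pseudoinvex when $\theta\in S$ and has a trap when $\theta\notin S$.*

*Proof* (a) Write $\Delta=\Phi(u,\theta)-\Phi(u',\theta)$ and $a_+=\max\{a,0\}$. For $l\ge1$ put
$$\mu_l(\theta)=\min_{u,u'\in\mathcal V,\ \omega\in\Omega}\Big\{\Gamma(u,\theta,\omega)+\sum_j(-\Delta_j)_++\Big(\frac1l-\sum_j\Delta_j\Big)_+\Big\}.\tag{9}$$
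By Sect. 2.5 and compactness, the minimum is attained and is continuous in $\theta$. Some extremal fails to be Pareto optimal if, and only if, $\mu_l(\theta)=0$ for some $l$. The sufficiency set is thus $\bigcap_l\{\mu_l>0\}$.

(b) Write $[0,1]\setminus S$ as the union of an increasing sequence of compact sets $K_l$, $l\ge1$. The set
$$K=\big([0,1]\times\{0\}\big)\ \cup\ \bigcup_{l\ge1}K_l\times\Big[\frac1{l+1},\frac1l\Big]\tag{10}$$
is compact. If $\theta\in S$, then $(\theta,z_2)\notin K$ for all $z_2>0$. If $\theta\notin S$, then $(\theta,z_2)\in K$ for all small $z_2>0$.

Let $J(v,z)$ be given by Proposition 1 for $K$, where $v$ denotes its block of inputs. Let $\psi$ be given by Proposition 2, on three further inputs, and let $s,\tau$ be new levels. Take all $k$ objectives equal to
$$\varphi=\psi\cdot\chi\big(J(v,(\theta,\psi)),\,s,\,\tau\big).$$
The number of inputs and the degree are bounded independently of $S$, so one standard system serves for all $S$. By Lemma 3(i), $\min\varphi=0$. The Pareto optimal controls are those with $\varphi=0$.

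Let $\theta\in S$, and suppose that an extremal has $\varphi>0$. Then $\psi>0$ and $\chi>0$. Moreover $J>0$, since $(\theta,\psi)\notin K$. Now Lemma 3(ii) contradicts (2). So the problem is MP-pseudoinvex.

Let $\theta\notin S$. Choose the inputs of $\psi$ as in Proposition 2, with a value $\bar\psi>0$ so small that $(\theta,\bar\psi)\in K$. Choose $v$ with $J(v,(\theta,\bar\psi))=0$, and take $s=\tau=0$. This process has $\varphi=\bar\psi/2>0$.

Every process with a uniformly close trajectory has its level $\lambda$ in $\Lambda$ and has $s\le1/2$. It therefore has $\psi\ge\bar\psi$ and, by Lemma 3(iii), $\chi\ge1/2$. Thus the chosen process is a trap. □

**Corollary 1** *Assume (U1), and let $k\ge1$. MP-pseudoinvexity of problems with rational data is $\Pi^0_2$-complete. It is already $\Pi^0_2$-hard for the problems (MCP$_{1/e}$), $e=1,2,\dots$, of one rational family, each of which is MP-pseudoinvex or has a trap.*

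*Proof* For rational data, the numbers (9) can be computed to any accuracy. By the Lipschitz bounds of Sect. 2.5, it suffices to evaluate the expression in braces on a finite net of rational step controls and weights. So the relation $\mu_l>0$ is recursively enumerable, and MP-pseudoinvexity is $\Pi^0_2$.

Let $T=\{e\ge1:\forall a\,\exists b\ \mathcal D(e,a,b)\}$ be $\Pi^0_2$-complete. In the proof of Theorem 1(b), take
$$K_l=\{1/e:\ 1\le e\le l\ \text{ and }\ \exists\,a\le l\ \ \forall b\ \ \neg\mathcal D(e,a,b)\}.$$
These finite sets increase with $l$, and the relation $1/e\notin K_l$ is recursively enumerable. Hence the complement of the set (10) is effectively open, and $\varphi$ can be taken rational. The problem (MCP$_{1/e}$) is MP-pseudoinvex when $e\in T$ and has a trap otherwise. □

In particular, suppose that a sound method establishes the sufficiency of the maximum principle by finite, mechanically checkable certificates. Then it misses some MP-pseudoinvex bilinear problem with box controls. The same is true of every such method for establishing non-sufficiency.

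### 3.2 The nonconvex case

A two-valued input prevents $\rho$ from vanishing on an interval, while imposing no lower bound on its size. The stored integers may then grow without any a priori bound.

**Proposition 3** *Assume (U2). For each analytic $E\subset[0,1]^d$ there is a polynomial functional $J(u,z)\ge0$ such that, for every $z\in[0,1]^d$, $\inf_{\mathcal U}J(\cdot,z)=0$, and the infimum is attained if, and only if, $z\in E$. The number of inputs and the degree can be chosen depending only on $d$.*

*Proof* With the sets $O_j$ of (F1), put
$$O=\bigcup_{j\ge1}\Big(\frac1{j+1},\frac1j\Big)\times O_j\subset\mathbb R^{d+2}.$$
Let $Q(t,z,\xi,w)$ be given by Lemma 1. Apply Lemma 2 to the single polynomial $P_1=Q$, with parameter $(z,\xi)$. Let $\xi$ be a new level, and put $J(u,z)=R(u,(z,\xi))$. The infimum is $0$ by Lemma 2(iii), because $\rho$ can be uniformly small with slopes $\pm1$.

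Suppose that $u\in\mathcal U$ and $J(u,z)=0$. Since $|\dot\rho|=1$ a.e., each interval $(1/(j+1),1/j)$ contains a time $t$ with $\rho(t)\ne0$. By Lemma 2(i) and (3), $(t,z,\xi)\in O$, that is, $(z,\xi)\in O_j$. This holds for all $j$, so $z\in E$.

Conversely, let $z\in E$, and choose $\xi$ as in (F1). By (3) and continuity, each point of $(0,1)\setminus\{1/j:j\ge1\}$ has a neighbourhood on which $Q(\cdot,z,\xi,w)\ge1$ for a single $w$.

Write this open set as a countable union of compact intervals with disjoint interiors. By compactness, split each of them into finitely many intervals on each of which a single $w$ works. Split these again, so that the lengths are at most $c(1+|w|)^{-q}$.

Let $\rho(t)$ be the distance from $t$ to the complement of the union of the interiors of the resulting intervals. In $[0,1]$ this complement is countable and contains $0$. So $\rho(0)=0$ and $\dot\rho=\pm1$ a.e. Lemma 2(ii) now gives $u\in\mathcal U$ with $J(u,z)=0$. □

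**Theorem 2** *Assume (U2), and let $k\ge1$.*

*(a) The sufficiency set of every family is coanalytic.*

*(b) There is a standard system such that, for each coanalytic $S\subset[0,1]$, a matrix $C$ can be found for which (MCP$_\theta$) is MP-pseudoinvex when $\theta\in S$ and has a trap when $\theta\notin S$. Pareto optimal processes exist for every $\theta$.*

*Proof* (a) The complement of the sufficiency set is the projection of the Borel set
$$\{(\theta,u,u',\omega)\in[0,1]\times\mathcal U^2\times\Omega:\ \Gamma(u,\theta,\omega)=0,\ \ \Phi(u',\theta)\lneqq\Phi(u,\theta)\}.$$

(b) Let $J(v,\theta)$ be given by Proposition 3 for $E=[0,1]\setminus S$. Take all objectives equal to $\chi(J(v,\theta),s,\tau)$, where $s,\tau$ are new levels. The minimum is $0$, and it is attained at $s=\tau=1$.

If $\theta\in S$, then $J>0$ for every control function. By Lemma 3(ii) and (2), every extremal has $\chi=0$. If $\theta\notin S$, take $v$ with $J=0$, and $s=\tau=0$. By Lemma 3(iii) this process is a trap. □

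**Corollary 2** *Assume (U2), and let $k\ge1$. For suitable $n$ and $m$, the data of the MP-pseudoinvex problems form a non-Borel subset of the finite-dimensional space of data.*

*Proof* Apply Theorem 2(b) to a coanalytic set which is not Borel. The data depend continuously on $\theta$. □

So MP-pseudoinvexity is not equivalent to any countable combination of equalities and inequalities between Borel functions of the data. Rank conditions on Lie brackets of all orders are of this kind.

Since all the failures above are caused by traps, it does not help to strengthen the maximum principle.

**Corollary 3** *Assign to each problem a class $\mathcal N$ of extremals which contains all its strong local minimizers. The property "every process in $\mathcal N$ is Pareto optimal" is $\Pi^0_2$-hard for rational data under (U1). Under (U2), for suitable $n$ and $m$, it is not Borel.*

*Proof* On the families of Corollary 1 and Theorem 2(b), this property coincides with MP-pseudoinvexity. □

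## 4 Scalarization and its complexity

A control $u\in\mathcal U$, or its value $\Phi(u,\theta)$, is *supported* if $u$ solves the weighting problem
$$\text{minimize }\ \omega\cdot\Phi(u',\theta)\quad\text{subject to }u'\in\mathcal U$$
for some $\omega\in\Omega$. By density, the infimum in this problem equals the minimum over $\mathcal V$, which is continuous in $(\theta,\omega)$.

**Definition 1** Scalarization is *exact* at $\theta$ if every Pareto optimal process of (MCP$_\theta$) is supported. The set of these $\theta$ is the *scalarization set* of the family.

It is shown in [8, Corollary 10] that MP-invexity implies exactness. The conclusion of [8] also presents MP-invexity as the most general condition with this effect. That converse is not among the theorems of [8], and it fails.

*Example 1* Let $s,\tau$ be the levels of two inputs, and take two objectives, both equal to $\chi(\theta,s,\tau)$. Scalarization is exact for every $\theta$. By Lemma 3 and (2), the problem is MP-pseudoinvex for $\theta>0$ and has a trap for $\theta=0$. A trap is an unsupported extremal. Hence, by [8, Theorems 14 and 15], the problem with $\theta=0$ is not MP-invex.

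We now determine what an exact condition would have to describe.

**Theorem 3** *Assume (U1), and let $k\ge2$. The scalarization sets are precisely the closed subsets of $[0,1]$, and one standard system realizes them all. Exactness of scalarization is undecidable for rational data.*

*Proof* Let scalarization be exact at $\theta_i$, where $\theta_i\to\theta$, and let $u$ be Pareto optimal at $\theta$. Minimize the sum of the objectives over the compact set $\{u':\Phi(u',\theta_i)\le\Phi(u,\theta_i)\}$. A minimizer $u^i$ is Pareto optimal at $\theta_i$, so it is supported by some $\omega^i$.

Along a subsequence, $(u^i,\omega^i)\to(u^\infty,\omega)$. Then $u^\infty$ minimizes $\omega\cdot\Phi(\cdot,\theta)$, and $\Phi(u^\infty,\theta)\le\Phi(u,\theta)$. So $u$ is supported. This shows that the scalarization set is closed.

Conversely, let $K\subset[0,1]$ be closed, let $J$ be given by Proposition 1, and let $s$ be a new level. Put
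$$\Phi=\big(s,\ -s+s(1-s)J(v,\theta)\big),$$
repeating the first objective if $k>2$. Let $\mu=\min_vJ(v,\theta)$ and $f(s)=-s+\mu s(1-s)$. Every Pareto optimal value lies on the graph of $f$, and every point of this graph is attained.

If $\theta\in K$, then $\mu=0$, and the whole graph is supported by equal weights on the first two objectives.

If $\theta\notin K$, then $\mu>0$ and $f$ is strictly concave. Choose $s<1$ with $f(s)<0$. Since $f(0)=0$, concavity gives $f(s')>f(s)$ for $0\le s'<s$. Thus $(s,f(s))$ is Pareto optimal. It is not supported, because a nonzero function $\omega_1s'+\omega_2f(s')$, with $\omega_1,\omega_2\ge0$, has no interior minimum on $[0,1]$.

Finally, let $H$ be a recursively enumerable set which is not decidable. The set $K=\{0\}\cup\{1/e:e\ge1,\ e\notin H\}$ has an effectively open complement. We obtain a rational family in which scalarization is exact at $1/e$ if, and only if, $e\notin H$. □

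For convex control sets, then, scalarization sets are simpler than sufficiency sets. With a two-valued input and three objectives, the order is reversed.

**Theorem 4** *Assume (U2), and let $k\ge3$. The scalarization sets are precisely the $\Pi^1_2$ subsets of $[0,1]$, and one standard system realizes them all.*

*Proof* The pairs $(\theta,u)\in[0,1]\times\mathcal U$ with $u$ Pareto optimal form a coanalytic set. Those with $u$ supported form a relatively closed set. So the complement of the scalarization set is the projection of a coanalytic set.

Conversely, let $S$ be $\Pi^1_2$, and take $E$ as in (F2). We may assume that $E\supset[0,1]\times\{0,1\}$. Let $J$ be given by Proposition 3 for $E$, and let $\eta,s$ be new levels. Put
$$\beta=(1-s)\,J(v,(\theta,\eta)),\qquad\Phi=\big(\eta+\beta,\ -\eta^2+\beta,\ s\big),$$
repeating the last objective if $k>3$. A Pareto optimal process has $\beta=0$. Otherwise $J$ could be decreased with $\eta$ and $s$ fixed, since its infimum is $0$.

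Let $\theta\in S$. For every $\eta\in[0,1]$ some $v$ gives $J=0$, so the value $(\eta,-\eta^2,0)$ is attained. Hence every Pareto optimal process has $s=0$. It minimizes the third objective and is therefore supported.

Let $\theta\notin S$. Choose $\eta\in(0,1)$ with $(\theta,\eta)\notin E$, and consider the value $\zeta=(\eta,-\eta^2,1)$, which is attained with $s=1$. Suppose that a process with parameters $\eta',s',\beta'$ has value at most $\zeta$. Then
$$\eta'+\beta'\le\eta,\qquad\eta'^2\ge\eta^2+\beta',$$
whence $\eta'=\eta$ and $\beta'=0$. Since $J(\cdot,(\theta,\eta))$ does not vanish on control functions, $s'=1$. Thus $\zeta$ is Pareto optimal.

Suppose that $\zeta$ is supported by $\omega$. All the values $(\eta',-\eta'^2,1)$ are attained, so $\omega_1\eta'-\omega_2\eta'^2$ has an interior minimum on $[0,1]$. This forces $\omega_1=\omega_2=0$. But $\zeta$ does not minimize $s$, a contradiction. □

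**Corollary 4** *Assume (U2), and let $k\ge3$. For suitable $n$ and $m$, exactness of scalarization is not equivalent to any condition of the form "a given Borel relation between data, two feasible processes and multipliers holds for all such processes and multipliers".*

*Proof* Such a condition defines a coanalytic set of parameters in every family. Apply Theorem 4 and (F3). □

The restriction $k\ge3$ is not an artifact of the construction.

**Theorem 5** *Assume (U2), and let $k=2$. Every scalarization set is Lebesgue measurable.*

*Proof* Put $Y_\theta=\Phi(\mathcal U,\theta)$ and $Z_\theta=\Phi(\mathcal V,\theta)=\overline{Y_\theta}$. The graph of $\theta\mapsto Y_\theta$ is analytic, and that of $\theta\mapsto Z_\theta$ is compact.

Let $\mathcal B$ be the set of $(\theta,\zeta)$ such that $\zeta\in Y_\theta$ is Pareto optimal and unsupported. It is the intersection of an analytic set, a coanalytic set and an open set, so it is universally measurable. We must show that its projection onto $[0,1]$ is Lebesgue measurable.

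Let $\mathcal B_0$ be the set of $(\theta,\zeta)$ such that $\zeta\in Y_\theta$ is unsupported and no $\zeta'\in Z_\theta$ satisfies $\zeta'\lneqq\zeta$. The last condition defines a $G_\delta$ set. So $\mathcal B_0\subset\mathcal B$ is analytic, and its projection is measurable.

For rational $b$ define
$$\alpha_b(\theta)=\inf\{\zeta'_1:\zeta'\in Z_\theta,\ \zeta'_2\le b\},\qquad\beta_b(\theta)=\inf\{\zeta'_2:(\alpha_b(\theta),\zeta'_2)\in Y_\theta\}.$$
The function $\alpha_b$ is lower semicontinuous, and the sets $\{\beta_b<a\}$ are analytic. Hence $\theta\mapsto(\theta,\alpha_b(\theta),\beta_b(\theta))$ is Lebesgue measurable on the measurable set where it is finite. The inverse image $M_b$ of the universally measurable set $\mathcal B$ under this map is Lebesgue measurable, and it lies in the projection of $\mathcal B$. Define $M'_b$ in the same way, with the two objectives interchanged.

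Let $(\theta,\zeta)\in\mathcal B\setminus\mathcal B_0$, and take $\zeta'\in Z_\theta$ with $\zeta'\lneqq\zeta$. By density, no point of $Z_\theta$ is $<\zeta$. So $\zeta'$ and $\zeta$ share a coordinate, say $\zeta_1'=\zeta_1$ and $\zeta'_2<\zeta_2$.

For rational $b\in(\zeta'_2,\zeta_2)$ we get $\alpha_b(\theta)=\zeta_1$. Pareto optimality then gives $\beta_b(\theta)=\zeta_2$, so that $\theta\in M_b$. Consequently the projection of $\mathcal B$ is the union of the projection of $\mathcal B_0$ and of the countably many sets $M_b,M'_b$. □

**Corollary 5** *If the axioms ZFC of set theory are consistent, they neither prove nor refute that, under (U2) and with $k=3$, every scalarization set is Lebesgue measurable.*

*Proof* By Theorem 4, the assertion says that all $\Pi^1_2$ subsets of $[0,1]$ are measurable. This is false under Gödel's axiom of constructibility (see Jech [13, Chap. 25]). It is true under Martin's axiom together with the negation of the continuum hypothesis (Martin and Solovay [18]). Each of these assumptions is consistent relative to ZFC. □

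## 5 Conclusion

For linear dynamics with linear objectives and a free terminal state, every extremal minimizes a weighted sum of the objectives. We have shown that the step to multi-input bilinear dynamics already rules out an effective description of the problems for which the maximum principle is sufficient. With box controls this property is $\Pi^0_2$-complete, and it can hold on an arbitrary $G_\delta$ set of parameters. With one two-valued input it can hold on an arbitrary coanalytic set, so a characterization which quantifies over processes, as MP-pseudoinvexity does, cannot be replaced by a Borel test on the data.

Exactness of scalarization has a different complexity. Its parameter sets are the closed sets for box controls and $k\ge2$, and the $\Pi^1_2$ sets for a two-valued input and $k\ge3$. The negative results carry over to every class containing these bilinear problems, in particular to the nonsmooth class of [8].

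Our problems are degenerate and have many states and inputs. The theorems do not exclude useful conditions which are only sufficient, nor exact conditions for generic or low-dimensional problems. We leave open the case of a single input, the case of linear dynamics with indefinite quadratic running costs, and the exact class of scalarization sets for two objectives under (U2).
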